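# The Adaptive Metric of Norm-Minimization-Based Outer Approximation Never Converges on a Smooth Bi-Objective Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive-metric outer approximation algorithm for convex vector optimization measures distances with the regularized second-moment matrix of its own cut-normals. Its error is known to decay at the optimal rate. We ask whether the metric converges as well. Our main result is that it never does for a bi-objective problem whose efficient frontier is a $C^4$ arc of positive curvature, whatever the regularization parameter and the tie-breaking. In particular, the cut-normals have no equilibrium distribution. The proof combines a length bound for self-reinforcing paths with a rigidity property of maps that are nearly piecewise translations. We also show that the metric recurs along sequences of iterations that asymptotically double, and that a simple reweighting makes it converge to an explicit limit. With any number of objectives, the metric fails to converge on Baire-typical problems.

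## 1 Introduction

A convex vector optimization problem with $q$ objectives is solved by approximating its upper image $P=\Gamma(X)+C$. Outer approximation methods, which go back to Benson [7], shrink a polyhedron towards $P$ one supporting halfspace at a time. The method of Ararat, Ulus and Umer [5, 6] selects a farthest vertex, projects it, and cuts at the projection. In the Euclidean norm its error after $k$ cuts is $O(k^{2/(1-q)})$.

Alshahrani [2] lets the norm learn from the run. If $u_0,\dots,u_{k-1}$ are the unit normals of the earlier cuts, iteration $k$ uses the inner product given by
$$M_k=\varepsilon_0I+\Sigma_k,\qquad \Sigma_k=\frac1k\sum_{i<k}u_iu_i^\top. \tag{1}$$
He proves that the rate is retained. He also reports that the conditioning of $M_k$ stabilizes on a circular frontier [2, Section 6.4], and proposes to describe the equilibrium distribution of the cut-normals in terms of the geometry of the problem [2, Section 7.1].

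This proposal leads to a prior question: **does the learned metric converge at all?** Convergence looks plausible, since (1) is a running average and the polytopes converge. We show that it fails on every smooth, positively curved bi-objective frontier.

Three lines of earlier work are close to this question. The first concerns rates. Besides [2, 6], it includes Rote's analysis of planar sandwich algorithms [16] and recent work on $\ell_p$-norms and batch cutting [3, 4]. To our knowledge, the limit behavior of (1) has not been analyzed.

The second concerns asymptotically best approximations of smooth convex bodies. Their contact points do have a limit distribution. For the Hausdorff distance, its density is proportional to the square root of the curvature (McClure and Vitale [15], Glasauer and Schneider [10]).

The third concerns Kakutani's procedure of repeatedly splitting the longest intervals [13, 17]. Bisection from an uneven initial partition can fail to equidistribute; see [12, Remark 3.1.2] and [1]. Our algorithm asymptotically bisects arcs, and this is the origin of its oscillation. Bisection alone does not settle the question, however. With a fixed metric the normals can equidistribute (Remark 1). Second moments can also converge when distributions do not, and here they feed back into the order of the cuts.

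The paper makes four contributions.

1. (Section 4, Theorem 11) If $q=2$ and the efficient frontier is a $C^4$ arc of positive curvature, then $(M_k)$ has no limit. No genericity assumption is needed.
2. (Section 4, Theorem 9) A local obstruction applies to frontiers that are only partly smooth. Together, the two theorems cover both bi-objective test problems of [2].
3. (Section 5, Theorems 12 and 13) The metric recurs as the iteration count doubles. Weighting each cut by the square root of its depth preserves the rate and makes the metric converge to an explicit matrix.
4. (Section 6, Theorem 14) For every $q\ge2$ and a Baire-typical problem, $\Sigma_k$ accumulates at $uu^\top$ for every unit vector $u$ of the dual cone.

Section 2 fixes the setting, and Section 3 describes how a curved arc is subdivided. Sections 4–6 prove the results above. Section 7 treats the test problems, and Section 8 lists open questions.

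## 2 Preliminaries and Problem Setting

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For $M\succ0$, let $\|y\|_M=(y^\top My)^{1/2}$ and $d_M(v,A)=\min_{y\in A}\|v-y\|_M$. Put $\mathbb T=\mathbb R/\mathbb Z$. The length of an arc or interval $J$ is $|J|$. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Implied constants may depend on the problem, on $\varepsilon_0$ and on the run.

**Assumption 1** (Standing hypotheses). The cone $C\subset\mathbb R^q$ is solid, pointed and polyhedral, with dual cone $C^+$. The set $X$ is compact and convex with nonempty interior, and $\Gamma:X\to\mathbb R^q$ is continuous and $C$-convex. The halfspace $S(\gamma)=\{y:\bar w^\top y\le\gamma\}$, with $\bar w\in\operatorname{int}C^+$, contains $\Gamma(X)$ in its interior.

The set to be approximated is the slice $A=P\cap S(\gamma)$. The initial polytope $A_0$ is the intersection of $S(\gamma)$ with finitely many supporting halfspaces of $P$, whose inner normals generate $C^+$.

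Fix $\varepsilon_0>0$ and put $M_0=\varepsilon_0I$. While $A_k\ne A$, the algorithm chooses a vertex $v_k$ of $A_k$ that maximizes $d_{M_k}(\cdot,A)$. It computes the $M_k$-nearest point $y_k\in A$ and sets
$$z_k=y_k-v_k,\qquad u_k=\frac{M_kz_k}{\|M_kz_k\|},\qquad A_{k+1}=A_k\cap\{y:u_k^\top(y-y_k)\ge0\}.$$
The new halfspace supports $A$ at $y_k$, and the metric is updated by (1). This is the algorithm of [2], with the normals indexed from $0$. A *run* is any sequence produced in this way, with arbitrary tie-breaking.

We have
$$\varepsilon_0I\preceq M_k\preceq(1+\varepsilon_0)I. \tag{2}$$
Define the error in the current metric and the depth of the cut by
$$s_k=\|z_k\|_{M_k}=\max_{v\in A_k}d_{M_k}(v,A),\qquad h_k=u_k^\top z_k=s_k\|u_k\|_{M_k^{-1}}.$$
By (2), each of $s_k$, $h_k$ and $\|z_k\|$ is comparable to the Euclidean Hausdorff error, which is nonincreasing in $k$.

**Lemma 1** (Comparison of two cuts).

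(i) If $j\le l$, then $s_l\|u_l\|_{M_l^{-1}}\le s_j\|u_l\|_{M_j^{-1}}$.

(ii) There are $c,\delta_0>0$, depending only on $\varepsilon_0$, such that $u_i^\top(y_j-y_i)\ge cs_j$ whenever $i<j$ and $\|u_i-u_j\|\le\delta_0$.

*Proof.* (i) Since $v_l\in A_j$, some $y\in A$ has $\|y-v_l\|_{M_j}\le s_j$. Then $h_l\le u_l^\top(y-v_l)\le s_j\|u_l\|_{M_j^{-1}}$.

(ii) The point $v_j$ satisfies cut $i$. Hence $u_i^\top(y_j-y_i)\ge u_i^\top z_j\ge h_j-\delta_0\|z_j\|$, and (2) gives the claim. ∎

### 2.1 Two Objectives

From here until Section 6, $q=2$. The boundary of $P$ consists of two rays and the *efficient frontier* $\mathcal F$, a compact arc in $\operatorname{int}S(\gamma)$ that may reduce to a point. Near any point of $\operatorname{bd}A\setminus\mathcal F$, the sets $A$ and $A_0$ coincide. A halfplane that supports $A$ there contains $A_0$ and cannot be a cut. Consequently $y_k\in\mathcal F$ and $u_k\in C^+$ for all $k$.

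The next lemma is a local form of Dudley's packing argument [9].

**Lemma 2** (Counting cuts). For every subarc $J\subseteq\mathcal F$ and $t>0$,
$$\#\{k:y_k\in J,\ s_k\ge t\}=O\big(1+\sqrt{|J|/t}\big).$$
In particular, $s_k=O(k^{-2})$, and each point is touched by only finitely many cuts.

*Proof.* Divide the normals into boundedly many angular classes of diameter at most $\delta_0$. For two counted cuts $i<j$ in one class, Lemma 1(ii) and $u_j^\top(y_i-y_j)\ge0$ give $\|u_i-u_j\|\,\|y_i-y_j\|\ge ct$. Order the $N$ cuts of a class by angle. Their points $y_k$ are then ordered along $J$. Summing over consecutive pairs and applying Cauchy–Schwarz gives $(N-1)\sqrt{ct}\le\sqrt{\pi|J|}$.

For the rate, take $J=\mathcal F$ and use $s_k=O(s_j)$ for $j\le k$. For the last claim, take $J$ to be a point. ∎

**Definition 1** (Regular arc). A nondegenerate compact subarc $\mathcal G\subseteq\mathcal F$ is *regular* if it is $C^3$ and has positive curvature, up to and including its endpoints. The boundary of $A$ may have corners at these endpoints.

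On a regular arc, let $u(x)$ be the inner unit normal, $\tau(x)$ a unit tangent, $\kappa$ the curvature and $\sigma$ the arclength. The arclength and curvature in the metric $M$ are
$$d\sigma_M=\|\tau\|_M\,d\sigma,\qquad \kappa_M=\kappa\sqrt{\det M}\,\|\tau\|_M^{-3}.$$
We use two measures,
$$dm_M=\sqrt{\kappa_M/8}\;d\sigma_M,\qquad d\nu_M=\kappa_M^{2/3}\,d\sigma_M,$$
and write $m=m_I$. Since $\|\tau\|_M^2=\det M\,\|u\|_{M^{-1}}^2$, we have
$$dm_M=\|u\|_{M^{-1}}^{-1/2}\,dm. \tag{3}$$

## 3 Cells and Phases on a Regular Arc

Fix a regular arc $\mathcal G$. Then $A$ is not a polygon, so every run is infinite. This section uses only the bounds (2), and not the formula (1).

A *contact point* at stage $k$ is an interior point of $\mathcal G$ touched by a side of $A_k$. For a closed subarc $J$ of the interior of $\mathcal G$, let $v_J$ be the intersection of the tangents at its endpoints. A supporting halfplane of $A$ excludes $v_J$ exactly when it touches the interior of $J$. Since $s_k\to0$, the contact points become dense in $\mathcal G$.

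A *cell* is the arc between two contact points that are consecutive at some stage. As long as they remain consecutive, $v_J$ is a vertex of $A_k$. The first cut that touches the interior of $J$ removes $v_J$ and no other vertex, so it has $v_k=v_J$. It *splits* $J$ into two cells $J_-$ and $J_+$.

The cells therefore form binary trees, whose roots cover the interior of $\mathcal G$ in a locally finite way. By density, only finitely many cells exceed any given length. Moreover, the iteration at which $J$ is split tends to infinity as $|J|\to0$.

Call a cut that touches $\mathcal G$ *exceptional* if it splits no cell. Only finitely many exceptional cuts touch any compact part of the interior of $\mathcal G$. Lemma 2, applied to two short end arcs, gives
$$\#\{k\text{ exceptional}:s_k\ge4^{-n}\}=o(2^n). \tag{4}$$

**Lemma 3** (Asymptotic bisection). Let the cell $J$ be split at iteration $k$. As $|J|\to0$, uniformly for $M$ in a compact set of positive definite matrices,

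(i) $d_M(v_J,A)=(1+o(1))\,m_M(J)^2$;

(ii) $\nu_M(J_\pm)=\tfrac12\nu_M(J)\big(1+O(\|M_k-M\|\,|J|)+o(|J|)\big)$.

*Proof.* Let $N$ be either $M$ or $M_k$, and let $y\in J$ be the $N$-projection of $v_J$ onto $A$. Choose $M$-orthonormal coordinates with origin $y$, in which the tangent is horizontal and $A$ lies above it. Then $J$ is the graph of a function $f$ over an interval $[a,b]\ni0$ of length $\ell\asymp|J|$. On this interval,
$$f''(x)=\kappa_0\big(1+c_0x+o(\ell)\big),\qquad d\nu_M=\kappa_0^{2/3}\big(1+\tfrac23c_0x+o(\ell)\big)\,dx,$$
where $\kappa_0=\kappa_M(y)$ and $c_0$ is bounded.

Write $v_J=(\alpha,-\beta)$. Intersecting the two tangents gives
$$\alpha=\frac{\int_a^bxf''}{\int_a^bf''}=\frac{a+b}2+\frac{c_0\ell^2}{12}+o(\ell^2),\qquad \beta=bf'(b)-f(b)-\alpha f'(b)=O(\ell^2).$$
The vector $(\alpha,-\beta)$ is $N$-orthogonal to the horizontal axis, so $\alpha=O(\|N-M\|\ell^2)$. It follows that $a+b=O(\ell^2)$ and $\beta=\kappa_0\ell^2/8+O(\ell^3)$.

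For $N=M$ we have $\alpha=0$ and $\beta=d_M(v_J,A)$, which proves (i). For $N=M_k$,
$$\nu_M(J_+)-\nu_M(J_-)=\kappa_0^{2/3}\Big(a+b+\frac{c_0}3(a^2+b^2)\Big)+o(\ell^2)=2\kappa_0^{2/3}\alpha+o(\ell^2).$$
This proves (ii). ∎

Since only finitely many cells are long, the following hold for all cells with uniform constants. We have $d_M(v_J,A)\asymp|J|^2$ and $|J_\pm|\asymp|J|$, and lengths decay geometrically along every branch of a tree.

**Corollary 4** (Exact order and dispersion). We have $s_k\asymp k^{-2}$ and $\liminf_k\lambda_{\min}(\Sigma_k)>0$.

*Proof.* Every current cell at stage $k$ has length $O(\sqrt{s_k})$. For large $k$, a fixed subarc therefore contains at least a constant times $s_k^{-1/2}$ contact points. With Lemma 2, this gives $s_k\asymp k^{-2}$ and shows that each subarc receives a fraction of the cuts that is bounded below. Two disjoint subarcs then give the eigenvalue bound. ∎

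Let $D$ be the countable set consisting of all contact points and the endpoints of $\mathcal G$. For $x\in\mathcal G\setminus D$, let $J_0(x)\supset J_1(x)\supset\cdots$ be the cells that contain $x$. Let $k_j=k_j(x)$ be the iteration that splits $J_j(x)$.

**Lemma 5** (The phase). For $M\succ0$ and $x\in\mathcal G\setminus D$, the limit
$$\varphi_M(x)=\lim_{j\to\infty}\log_2\big(2^jm_M(J_j(x))\big)$$
exists. Put $\chi_M=-\frac16\log_2\kappa_M$. If $M_k\to M$, then $\varphi_M-\chi_M$ has oscillation $o(|J|)$ on $J\setminus D$, uniformly over cells $J$.

*Proof.* By Lemma 3(ii), the sequence $\log_2(2^j\nu_M(J_j(x)))$ has increments $O(|J_j(x)|)$. It therefore converges to a limit $g(x)$. Since $dm_M/d\nu_M=\kappa_M^{-1/6}/\sqrt8$, we get $\varphi_M=g+\chi_M-\frac32$.

If $M_k\to M$, the increments are $o(|J_j(x)|)$. All points of a cell $J=J_j(x)$ share the $j$th term of the sequence, and the remaining increments sum to $o(|J|)$. ∎

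The phase modulo $1$ records when, within each doubling of $k$, the neighborhood of $x$ is refined.

## 4 Nonconvergence Analysis

We derive two consequences of the hypothesis $M_k\to M$. First, the phase modulo $1$ has bounded density. Second, the normals at each phase have second moment $M-\varepsilon_0I$. On a smooth frontier these two properties are incompatible.

### 4.1 Self-Reinforcing Paths

A cut makes nearby normals more attractive to later iterations. The following notion captures this feedback.

**Definition 2** ($L$-path). Let $L\ge1$. An *$L$-path of length $T\ge1$* in $\mathbb R^d$ consists of points $Z_0,\dots,Z_T$, vectors $Y_0,\dots,Y_{T-1}$ and numbers $\mu_0,\dots,\mu_{T-1}$ such that
$$Z_{l+1}=Z_l+w_lY_l,\qquad w_l,\|Y_l\|\in[1/L,L],$$
$$\langle Y_l,Z_l-Z_j\rangle\ge\mu_j-\mu_l\qquad(0\le j\le l<T). \tag{5}$$
Its *size* is $\operatorname{diam}\{Z_l\}+\max_l\mu_l-\min_l\mu_l$.

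For constant $\mu$, these are discrete self-expanded curves, and the next lemma is a version of the length bound of Manselli and Pucci [14]; see also [8]. We need to allow a potential $\mu$ that is not monotone, so we give a direct proof.

**Lemma 6** (Escape). For all $d$ and $L$ there is $\eta_0>0$ such that every $L$-path of length $T$ in $\mathbb R^d$ has size at least $\eta_0T$.

*Proof.* We use induction on $d$. There are no paths when $d=0$. Implied constants in this proof depend only on $L$.

*Step 1 (anchors).* Consider a path of size $\eta T$. Its *anchor* is an index $j$ that maximizes $\mu_l-2\eta l$. Then $j\le T/2$ and $\mu_{j+i}\le\mu_j+2\eta i$. Put
$$R_i=\|Z_{j+i}-Z_j\|,\qquad a_i=\langle Y_{j+i},Z_{j+i}-Z_j\rangle.$$
By (5), $a_i\ge-2\eta i$. Also $R_{i+1}^2\ge R_i^2+2w_{j+i}a_i$. Summing, we obtain for $i\le N\le T-j$
$$R_i^2\le R_N^2+2L\eta N^2,\qquad \sum_{i<N}|a_i|\le LR_N^2+2L^2\eta N^2. \tag{6}$$

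*Step 2 (a window with nearly flat steps).* Suppose that the lemma fails in dimension $d$. Take a sequence of paths with $\eta\to0$, and put $\rho=\sqrt\eta$. Let $N\ge1$ be the least integer with $R_N\le\rho N$. It exists because $R_{T-j}\le2\eta(T-j)$. By (6),
$$R_i=O(\rho N)\quad(i\le N),\qquad \sum_{i<N}|a_i|=O(\rho^2N^2). \tag{7}$$
Since $R_1\ge L^{-2}$, we have $1/\rho=O(N)$.

Consider the subpath with indices $j+i$, where $N/2\le i<N$. On it, $\mu_j-LR_i\le\mu_{j+i}\le\mu_j+2\eta N$, so its size is $O(\rho N)$. Let $j'$ be its anchor. The minimality of $N$ gives $\|Z_{j'}-Z_j\|\ge\rho N/2$.

Put $N'=\lceil\sqrt\rho N\rceil$ and $W=\{j',\dots,j'+N'-1\}$. Then $N'\to\infty$, and $W$ lies in the subpath when $\rho$ is small. Applying (6) to the subpath gives
$$\sum_{l\in W}|\langle Y_l,Z_l-Z_{j'}\rangle|=O(\rho^2N^2+\rho N'^2)=O(\rho^2N^2).$$
Let $e$ be the unit vector in the direction of $Z_{j'}-Z_j$, and put $b_l=|\langle Y_l,e\rangle|$. Combining the last display with (7) yields
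$$\sum_{l\in W}b_l=O(\rho N)=o(N').$$

*Step 3 (projection).* Keep the indices $l\in W$ with $b_l\le1/(2L)$. All but $o(N')$ indices are kept. Let $\Pi$ be the orthogonal projection onto $e^\perp$, and define
$$\tilde Z_l=\sum_{i<l,\ i\text{ kept}}w_i\Pi Y_i,\qquad \tilde\mu_l=\mu_l+2L^4\sum_{i\in W,\ i<l}b_i.$$
At each $i\in W$, kept or not, the increments of $Z$ and $\tilde Z$ differ by at most $2L^3b_i$. Hence for $i\le l$ in $W$,
$$\langle\Pi Y_l,\tilde Z_l-\tilde Z_i\rangle=\langle Y_l,\tilde Z_l-\tilde Z_i\rangle\ge\tilde\mu_i-\tilde\mu_l.$$
For kept indices, $\|\Pi Y_l\|\ge1/(2L)$. The kept indices thus form a $2L$-path in $e^\perp$ of length $(1-o(1))N'$ and size $O(\rho N)=o(N')$. This contradicts the induction hypothesis. ∎

### 4.2 Consequences of a Convergent Metric

In this subsection, $\mathcal G$ is a regular arc, $M_k$ is given by (1), and we suppose that $M_k\to M$. Put
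$$r_k=\tfrac12\log_2\max_{v\in A_k}d_M(v,A).$$
This sequence is nonincreasing, $r_k=\frac12\log_2s_k+o(1)$, and $2^{-r_k}\asymp k$ by Corollary 4.

**Lemma 7** (Counting by phase). Let $f\in C(\mathcal G)$ and $\Psi\in C(\mathbb T)$, and put $\psi(t)=2^t\max(1-|t|,0)\Psi(t)$. Then
$$\lim_{n\to\infty}2^{-n}\sum_{k:\,y_k\in\mathcal G}f(y_k)\psi(n+r_k)=\int_{\mathcal G}f\,\Psi(\varphi_M)\,dm_M.$$

*Proof.* Exceptional cuts are negligible by (4). The other cuts contribute
$$\int_{\mathcal G}\sum_{j\ge0}\frac{2^{-n}}{m_M(J_j(x))}\,f(y_{k_j})\,\psi(n+r_{k_j})\,dm_M(x).$$
A term is nonzero only if $|J_j(x)|\asymp2^{-n}$, so the integrand is uniformly bounded. By Lemmas 3 and 5, both $r_{k_j}$ and $\log_2m_M(J_j(x))$ equal $\varphi_M(x)-j+o(1)$. The integrand therefore tends to
$$f(x)\sum_{i\in\mathbb Z}2^{-\varphi_M(x)-i}\psi(\varphi_M(x)+i)=f(x)\Psi(\varphi_M(x)).$$
Dominated convergence completes the proof. ∎

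For $u=(\cos\vartheta,\sin\vartheta)$, put $\zeta(u)=(\cos2\vartheta,\sin2\vartheta)$. Write $\zeta_k=\zeta(u_k)$ and $p_k=\frac1k\sum_{i<k}\zeta_i$. The entries of $\Sigma_k$ determine $p_k$ linearly, and its eigenvalues are $(1\pm\|p_k\|)/2$. Hence $p_k$ converges to a point $p$, and $\|p\|<1$ by Corollary 4.

**Proposition 8** (Bounded phase density). The image of $m_M$ under $\varphi_M\bmod1$ has a bounded density on $\mathbb T$.

*Proof.* *Step 1 (the feedback inequality).* Put $b=1+2\varepsilon_0$, and let $\vartheta_i$ be the angle of $u_i$. Then
$$\det M_j\,\|u_l\|_{M_j^{-1}}^2=\varepsilon_0+\frac1j\sum_{i<j}\sin^2(\vartheta_l-\vartheta_i)=\tfrac12\big(b-\langle\zeta_l,p_j\rangle\big).$$
Let $a_j=\ln(\det M_j/s_j^2)$. For $1\le j\le l$, Lemma 1(i) gives
$$a_j-a_l\le\ln\frac{b-\langle\zeta_l,p_j\rangle}{b-\langle\zeta_l,p_l\rangle}\le\frac{\langle\zeta_l,p_l-p_j\rangle}{b-\langle\zeta_l,p_l\rangle}. \tag{8}$$
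Put $\xi=p/(b-\|p\|^2)$ and $Q=I+\xi p^\top$. The matrix $Q$ is symmetric and positive definite. For every unit vector $\zeta$,
$$\frac{\zeta}{b-\langle\zeta,p\rangle}=\xi+\frac{Q(\zeta-p)}{b-\langle\zeta,p\rangle}. \tag{9}$$

*Step 2 (the error cannot stall).* Fix an interval $U\subseteq[-1,1]$. The indices $l$ with $n+r_l\in U$ form a block of $T_n$ consecutive integers, all comparable to $2^n$. On this block define
$$Z_l=2^nQ^{1/2}p_l,\qquad Y_l=\frac{Q^{1/2}(\zeta_l-p_l)}{b-\langle\zeta_l,p\rangle},\qquad \mu_l=2^n\big(a_l+\langle\xi,p_l\rangle\big)+\epsilon_nl,$$
where $\epsilon_n$ is chosen below.

Since $p_{l+1}-p_l=(\zeta_l-p_l)/(l+1)$, we have $Z_{l+1}=Z_l+w_lY_l$ with $w_l\asymp1$. Since $\|p\|<1$, we also have $\|Y_l\|\asymp1$. By (9) and $p_l\to p$,
$$\frac{\zeta_l}{b-\langle\zeta_l,p_l\rangle}=\xi+Q^{1/2}Y_l+o(1).$$
Moreover, $2^n\|p_l-p_j\|=O(l-j)$ on the block. Thus (8) implies (5) for a suitable sequence $\epsilon_n\to0$.

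For large $n$ we obtain an $L$-path, with $L$ independent of $n$ and $U$. Because $p_l\to p$ and $a_l=\ln\det M-(4\ln2)r_l+o(1)$, its size is at most $2^n(3|U|+o(1))$. Lemma 6 gives
$$\limsup_n2^{-n}T_n\le3|U|/\eta_0.$$

*Step 3 (the density).* Let $\Psi\ge0$ be continuous, and approximate $\psi$ from above by step functions. Step 2 and Lemma 7 with $f=1$ give
$$\int_{\mathcal G}\Psi(\varphi_M)\,dm_M\le\frac3{\eta_0}\int_{-1}^1\psi\le\frac6{\eta_0}\int_{\mathbb T}\Psi.\qquad∎$$

**Theorem 9** (Local obstruction). Let $q=2$, and suppose that $M_k\to M$ along some run. Then the derivative of $\kappa_M$ vanishes at no point of any regular arc.

*Proof.* Let $x$ be an interior point of a regular arc, and let $J\ni x$ be a small cell. By Lemma 5, $\varphi_M(J\setminus D)$ lies in an interval of length $(|\chi_M'(x)|+o(1))|J|$. Proposition 8 shows that $m_M(J)$ is at most a constant times this length. Since $m_M(J)\asymp|J|$, the derivative $|\chi_M'|$ is bounded below by a positive constant in the interior of the arc. By continuity, the bound extends to the endpoints. ∎

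### 4.3 The Main Result

It remains to treat frontiers on which $\kappa_M$ is strictly monotone. With $t=\chi_M$ as the parameter, the phase is then nearly a translation on each cell, but it may jump at a dense set of points. The next lemma shows that such jumps cannot produce exact cancellation.

**Lemma 10** (Rigidity). Let $\Phi:[t_-,t_+]\to\mathbb T$ be Borel, and let $D\subset[t_-,t_+]$ be countable. For each $n$, let $\mathcal P_n$ be a family of nonoverlapping subintervals with lengths in $[c2^{-n},2^{-n}]$, where $c>0$ is fixed. Assume the following.

(a) Each $t\notin D$ is interior to a member of $\mathcal P_n$ for all large $n$.

(b) There are numbers $0<\omega_n=o(2^{-n})$ and, for $J\in\mathcal P_n$, points $c_J\in\mathbb T$ such that $\operatorname{dist}(\Phi(t),t+c_J)\le\omega_n$ on $J\setminus D$.

(c) The image measure $\Phi_*(dt)$ has density at most $B$.

If $F\in C^1[t_-,t_+]$ and $\Phi_*(F\,dt)=0$, then $F(t_-)=F(t_+)$.

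*Proof.* *Step 1 (fibers).* Let $\lambda_{\phi,\varrho}$ be the restriction of $dt/(2\varrho)$ to $\Phi^{-1}((\phi-\varrho,\phi+\varrho))$. Its mass is at most $B$. Apply Lebesgue's differentiation theorem to the densities of $\Phi_*(f\,dt)$, for $f$ in a countable dense set of continuous functions. For almost every $\phi$, the measures $\lambda_{\phi,\varrho}$ converge weakly, as $\varrho\to0$, to a measure $\lambda_\phi$. For every continuous $f$, the function $\phi\mapsto\int f\,d\lambda_\phi$ is the density of $\Phi_*(f\,dt)$. In particular,
$$\int_{\mathbb T}\lambda_\phi\,d\phi=dt,\qquad\text{and}\qquad \lambda_\phi(D)=0,\quad\int F\,d\lambda_\phi=0\quad\text{for a.e. }\phi. \tag{10}$$
By (a) and (b), the restriction of $\Phi$ to the complement of $D$ is continuous. Hence every atom $t\notin D$ of $\lambda_\phi$ satisfies $\Phi(t)=\phi$.

*Step 2 (unit masses).* Choose $\varrho_n$ with $\omega_n/\varrho_n\to0$ and $2^n\varrho_n\to0$. Let $V_n$ be the part of $[t_-,t_+]$ not covered by $\mathcal P_n$. By (a), the integral $\int\lambda_{\phi,\varrho_n}(V_n)\,d\phi$, which is the measure of $V_n$, tends to zero. The set of $\phi$ within $2\varrho_n$ of an endpoint of some arc $J+c_J$ has measure $O(2^n\varrho_n)\to0$. Along a subsequence, almost every $\phi$ eventually avoids this set and satisfies $\lambda_{\phi,\varrho_n}(V_n)\to0$.

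For such $\phi$, condition (b) shows that $\lambda_{\phi,\varrho_n}(J)$ equals $1+O(\omega_n/\varrho_n)$ if $\phi\in J+c_J$, and equals $0$ otherwise. The total mass is bounded and the intervals shrink. Hence $\lambda_\phi$ is a finite sum of unit point masses, with repetitions allowed. For almost every $\phi$ we can therefore write
$$\lambda_\phi=\sum_{i=1}^N\delta_{t_i},\qquad t_i\notin D,\qquad \Phi(t_i)=\phi,\qquad \sum_iF(t_i)=0. \tag{11}$$

*Step 3 (differentiating the cancellation).* Fix $N$, $n_0$ and $\epsilon>0$. Let $E$ be the set of $\phi$ for which (11) holds with this $N$, with $|\sum_iF'(t_i)|\ge\epsilon$, and with every $t_i$ covered by $\mathcal P_n$ for all $n\ge n_0$. For large $n$, assign to each $\phi\in E$ a tuple $(J_1,\dots,J_N)$ of members of $\mathcal P_n$ with $t_i\in J_i$.

Each image $\Phi(J\setminus D)$ has diameter at most $2^{1-n}$. By (c), it meets at most $6B/c$ such images. Hence only $O(2^n)$ tuples occur.

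Suppose that $\phi,\phi'\in E$ have the same tuple, and put $\Delta=t_1'-t_1$. By (b), $t_i'-t_i=\Delta+O(\omega_n)$ for every $i$. Uniform continuity of $F'$ gives
$$0=\sum_i\big(F(t_i')-F(t_i)\big)=\Delta\sum_iF'(t_i)+o(2^{-n}).$$
Thus $\Delta=o(2^{-n})$ and $\operatorname{dist}(\phi,\phi')=o(2^{-n})$, uniformly over the tuples. The set $E$ is covered by $O(2^n)$ arcs of length $o(2^{-n})$, so it is null.

Taking a countable union, we find that $\int F'\,d\lambda_\phi=0$ for almost every $\phi$. Integrating over $\phi$ and using (10) gives $\int_{t_-}^{t_+}F'\,dt=0$. ∎

**Theorem 11** (The adaptive metric has no limit). Let $q=2$, and let the efficient frontier be a $C^4$ arc with positive curvature, up to and including its endpoints. For every $\varepsilon_0>0$ and every run, the sequence $(M_k)$ does not converge. In particular, the empirical distributions $\frac1k\sum_{i<k}\delta_{u_i}$ of the cut-normals have no weak limit.

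*Proof.* Suppose that $M_k\to M$, and take $\mathcal G=\mathcal F$.

*Step 1 (balance at each phase).* Let $\Psi$ be Lipschitz. The sequence $k\mapsto\psi(n+r_k)$ vanishes unless $k=O(2^n)$. Its total variation is bounded independently of $n$, because $r_k$ is monotone. Since $\sum_{i<k}(\zeta_i-p)=o(k)$, summation by parts gives
$$\sum_k(\zeta_k-p)\,\psi(n+r_k)=o(2^n).$$
Every $y_k$ lies in $\mathcal F$, and $u_k=u(y_k)$ except for the finitely many cuts at the endpoints. Lemma 7 therefore yields
$$\int_{\mathcal F}\big(\zeta(u(x))-p\big)\,\Psi(\varphi_M(x))\,dm_M(x)=0. \tag{12}$$
By density, (12) holds for all $\Psi\in C(\mathbb T)$.

*Step 2 (rigidity).* By Theorem 9, $t=\chi_M(x)$ is a $C^2$ diffeomorphism from $\mathcal F$ onto an interval $[t_-,t_+]$. In this parameter, let
$$\Phi=\varphi_M\bmod1,\qquad F=(\zeta(u)-p)\,\Big|\frac{dm_M}{dt}\Big|.$$
The function $F$ is $C^1$, and (12) says that $\Phi_*(F\,dt)=0$.

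Let $\mathcal P_n$ consist of the cells of $t$-length at most $2^{-n}$ that have a parent of $t$-length greater than $2^{-n}$. Their lengths are comparable to $2^{-n}$, and condition (a) of Lemma 10 holds. Condition (b) is Lemma 5, and condition (c) follows from Proposition 8. Applying Lemma 10 to each coordinate of $F$ gives $F(t_-)=F(t_+)$.

*Step 3 (contradiction).* Let $u_\pm$ be the normals of the arc at its endpoints. By Step 2, $\zeta(u_+)-p$ is a positive multiple of $\zeta(u_-)-p$. Since $\|p\|<1$, a ray from $p$ meets the unit circle only once. Hence $\zeta(u_+)=\zeta(u_-)$, that is, $u_+=\pm u_-$. But $u_+$ and $u_-$ are distinct unit vectors in the pointed cone $C^+$, a contradiction.

Finally, weak convergence of the empirical distributions would imply convergence of $\Sigma_k$. ∎

**Remark 1** (Role of the feedback). The conclusion can fail for a fixed metric. Take a quarter circle, the Euclidean norm, and the initial triangle. Every cut bisects an arc exactly, and all arcs of one generation are tied. Breaking ties in van der Corput order equidistributes the normals. Theorem 11 shows that no tie-breaking achieves this under the rule (1), however large $\varepsilon_0$ is.

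## 5 Recurrence and a Convergent Alternative

In this section the whole frontier is a regular arc, and $\mathcal G=\mathcal F$.

### 5.1 Recurrence under Doubling

For $t\in\mathbb R$, let $k(t)$ be the first $k\ge1$ with $\sqrt k\,s_k\le2^{-3t/2}$. By Corollary 4, $k(t)\asymp2^t$ as $t\to\infty$.

**Theorem 12** (Recurrence). Fix a run. For all but countably many $t$, the limits
$$\lim_{n\to\infty}2^{-n}k(t+n)\in(0,\infty)\qquad\text{and}\qquad\lim_{n\to\infty}M_{k(t+n)}$$
exist, where $n$ ranges over the integers.

*Proof.* We use a least-fixed-point argument for the increasing matrices $G_k=kM_k$. Put $H_n(t)=2^{3t-n}G_{k(t+n)}$. Note that $k(t+n)$ is the first $k\ge1$ for which all of $A_k$ lies within distance $4^{-n}$ of $A$ in the metric $2^{3t-n}G_k$.

*Step 1 (a limiting operator).* Let $W_J=\varepsilon_0I+u_ku_k^\top$, where iteration $k$ splits $J$. For $H\succ0$, define
$$\mathcal T_n(H)=2^{-n}\sum_{J:\ d_H(v_J,A)>4^{-n}}W_J.$$
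This is increasing in $H$. With $\varphi=\varphi_I$, define also
$$\mathcal T(H)=\int_{\mathcal F}\sum_{i\in\mathbb Z}2^{-\varphi-i}\,\mathbf 1\{4^{\varphi+i}>\|u\|_{H^{-1}}\}\,(\varepsilon_0I+uu^\top)\,dm.$$
Write $\mathcal T_n(H)$ as an integral over $x$, as in the proof of Lemma 7. The integrand is uniformly bounded, by the geometric decay of cell lengths. By (3) and Lemmas 3 and 5,
$$d_H(v_{J_j(x)},A)=(1+o(1))\,4^{\varphi(x)-j}/\|u(x)\|_{H^{-1}}.$$
Fatou's lemma, applied from above and below, gives for every $\lambda>1$
$$\mathcal T(H/\lambda)-o(1)I\preceq\mathcal T_n(H)\preceq\mathcal T(\lambda H)+o(1)I. \tag{13}$$

*Step 2 (cluster points are ordered).* Let $t<t'$, and let $H'\succ0$ be a cluster point of $H_n(t')$. If a cell $J$ has not been split by stage $k$, then $v_J\in A_k$. Hence every cell counted in $\mathcal T_n(H_n(t'))$ is split before $k(t'+n)$. This gives $H_n(t')\succeq2^{3t'}\mathcal T_n(H_n(t'))$. By (13) and monotonicity,
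$$H'\succeq2^{3t'}\mathcal T(H'/\lambda)\qquad\text{for every }\lambda>1.$$
Choose $\lambda>1$ with $\lambda^2<2^{3(t'-t)}$, and put $H=H'/\lambda^2$. Then $2^{3t}\mathcal T(\lambda H)\prec H$.

For large $n$, we show by induction on $k\le k(t+n)$ that $2^{3t-n}G_k\preceq H$. Suppose that this holds at all earlier iterations. Each cell split at an iteration $1\le j<k$ has $d_H(v_J,A)>4^{-n}$, because $j<k(t+n)$ and $2^{3t-n}G_j\preceq H$. Iteration $0$ and the exceptional cuts number $o(2^n)$ by (4). Therefore
$$2^{3t-n}G_k\preceq2^{3t}\mathcal T_n(H)+o(1)I\preceq H,$$
with an error term that does not depend on $k$. Thus every cluster point of $H_n(t)$ is $\preceq H'$.

*Step 3 (conclusion).* Fix a vector $e$. By Step 2, the intervals between the lower and upper limits of $e^\top H_n(t)e$ have disjoint interiors for different $t$. All but countably many of them are therefore points. Three choices of $e$ determine a symmetric $2\times2$ matrix, so $H_n(t)$ converges for all but countably many $t$. Both claims follow from $\operatorname{tr}G_k=(1+2\varepsilon_0)k$. ∎

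### 5.2 Weighting the Cuts by Depth

The rule (1) gives the latest generation of cuts a fixed share of the total weight. The oscillation disappears if all generations receive asymptotically equal weight.

**Theorem 13** (A convergent adaptive metric). Run the algorithm with (1) replaced by
$$\widehat M_k=\varepsilon_0I+\frac{\sum_{i<k}\sqrt{h_i}\,u_iu_i^\top}{\sum_{i<k}\sqrt{h_i}}.$$
Then the Hausdorff error is $O(k^{-2})$, and
$$\widehat M_k\longrightarrow\varepsilon_0I+\frac{\int_{\mathcal F}uu^\top\sqrt\kappa\,d\sigma}{\int_{\mathcal F}\sqrt\kappa\,d\sigma}.$$

*Proof.* The bounds (2) still hold, so Lemma 2 and Section 3 apply. If iteration $k$ splits $J$, then (3) and Lemma 3(i) give $\sqrt{h_k}=(1+o(1))m(J)$.

For $f\in C(\mathcal F)$, put $\Lambda_n(f)=\sum_{k:\,h_k>4^{-n}}\sqrt{h_k}f(y_k)$. By (4), the exceptional cuts contribute $\sum_{i\le n}2^{-i}o(2^i)=o(n)$. The other cuts contribute
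$$\int_{\mathcal F}\sum_{j:\ h_{k_j}>4^{-n}}\frac{\sqrt{h_{k_j}}}{m(J_j(x))}\,f(y_{k_j})\,dm(x).$$
The integrand is $O(n)$ uniformly. For fixed $x$, it has $n+O(1)$ terms, and the terms tend to $f(x)$ as $j\to\infty$. Hence $\Lambda_n(f)/n\to\int f\,dm$.

Since $h_i\asymp i^{-2}$, the sum $\sum_{i<k}\sqrt{h_i}f(y_i)$ differs from $\Lambda_{\lfloor\log_2k\rfloor}(f)$ by $O(1)$. Apply this to $f=1$ and to the entries of $uu^\top$. ∎

The limiting weight $\sqrt\kappa\,d\sigma$ is the McClure–Vitale density [15]. The modified metric thus learns the second moment of the normals of asymptotically best polygons.

## 6 Any Number of Objectives

For $q\ge3$ there is no bisection structure. We can nevertheless prove a strong form of nonconvergence for typical problems, in the spirit of the category results of Gruber and Kenderov [11].

Fix $q\ge2$, $C$, $S(\gamma)$ and $\varepsilon_0$. Let $\Gamma$ be the identity, and build $A_0$ from a fixed set of generators of $C^+$. The convex bodies $X\subset\operatorname{int}S(\gamma)$ form a Baire space in the Hausdorff metric.

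**Theorem 14** (Typical problems). For all $X$ outside a meagre set, every run is infinite, and $uu^\top$ is a cluster point of $(\Sigma_k)$ for every unit vector $u\in C^+$.

*Proof.* Enlarge the class of runs by allowing $v_k$ to be any farthest point of $A_k$. Lemma 1 remains valid. Fix a unit vector $u\in\operatorname{int}C^+$, a number $\delta>0$ and an integer $K$. Let $\mathcal U$ be the set of $X$ for which every run reaches some $k\ge K$ with $\|\Sigma_k-uu^\top\|<3\delta$. It suffices to show that $\mathcal U$ has dense interior, since we can then intersect over countably many choices of $u$, $\delta$ and $K$.

Polytopes $X$ that have a facet with inner normal $u$ are dense. Such a facet is also a facet of the polytope $A$. Take a $(q-1)$-ball in its relative interior, erect over it a solid spherical cap $B$ of small height outside $X$, and put $X'=\operatorname{conv}(X\cup B)$.

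If the height is small enough, the new slice is $A'=\operatorname{conv}(A\cup B)$, which is not a polytope. Moreover, every unit vector $w$ with $\|w-u\|>\delta$ satisfies $\min_Aw^\top y<\min_Bw^\top y$. This follows by compactness, since $u$ is the only inner unit normal of $A$ at a point of the ball. A cut with such a normal $w$ therefore touches $A'$ in a face of $A$.

Two cuts $i<j$ that touch in the same face have $u_i^\top(y_j-y_i)=0$. By Lemma 1(ii), their normals are more than $\delta_0$ apart. The number of cuts with $\|u_i-u\|>\delta$ is thus at most a constant $N$ that is independent of the run. Every run for $X'$ is infinite and satisfies
$$\|\Sigma_k-uu^\top\|\le2\delta+N/k.$$
Fix $k_0\ge K$ with $N/k_0<\delta$.

Now let $X^{(i)}\to X'$, and choose a run for each $X^{(i)}$. Along a subsequence, the first $k_0$ iterations exist and converge to those of a run for $X'$. This follows by induction on the iteration. The slices and outer polytopes converge, because they contain a common ball. The farthest distances have a positive limit, limits of farthest points are farthest points, and the projections and normals then converge. Hence $X^{(i)}\in\mathcal U$ for large $i$, so $X'\in\operatorname{int}\mathcal U$. ∎

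For these problems $\liminf_k\lambda_{\min}(\Sigma_k)=0$, although the bound $O(k^{2/(1-q)})$ of [2, Theorem 14] holds. That bound alone therefore does not force the dispersion discussed in [2, Remark 5]. By Corollary 4, a single regular arc does force it when $q=2$.

## 7 The Bi-Objective Test Problems

Both bi-objective problems of [2, Section 6.1] use $C=\mathbb R_+^2$. On each of them, $(M_k)$ fails to converge for every $\varepsilon_0>0$ and every run.

**Example 1 (Ball).** The frontier is a quarter circle, so Theorem 11 applies. The depth-weighted metric converges to
$$\varepsilon_0I+\begin{pmatrix}1/2&1/\pi\\1/\pi&1/2\end{pmatrix}.$$

**Example 2 (Jahn).** The frontier is $\{(-x,x+x^4):-4^{-1/3}\le x\le1\}$. Its curvature vanishes at $x=0$, so we use Theorem 9. Suppose that $M_k\to M$. With $\beta=1+4x^3$,
$$\kappa_M=12x^2\sqrt{\det M}\;g(\beta)^{-3/2},\qquad g(\beta)=\|(-1,\beta)\|_M^2.$$
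Apart from finitely many cuts at the corner $x=1$, each $u_i$ is proportional to $(\beta_i,1)$ with $\beta_i\in[0,5]$. Hence
$$g(\beta)=\varepsilon_0(1+\beta^2)+\lim_k\frac1k\sum_{i<k}\frac{(\beta-\beta_i)^2}{1+\beta_i^2}.$$
Comparing term by term gives $g'(5)\ge\frac5{13}g(5)$. Thus $\frac d{dx}\ln\kappa_M$ is at most $2-\frac{90}{13}<0$ at $x=1$, and it tends to $+\infty$ as $x\downarrow0$. It therefore vanishes in $(0,1)$, which contradicts Theorem 9.

## 8 Conclusion

On a smooth, positively curved bi-objective frontier, the adaptive-metric algorithm approximates the upper image at the optimal rate, but its metric has no limit. If it had one, the feedback between cuts and metric would force the curvature in that metric to be strictly monotone. The cancellation needed for convergence would then force the normals at the two ends of the frontier to coincide. Weighting the cuts by the square root of their depth removes the oscillation and gives a limit determined by the curvature.

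### 8.1 Open Questions

Theorem 11 is qualitative. It gives no lower bound on the amplitude of the oscillation, and it does not decide whether the condition number of $M_k$ can converge. Theorem 12 describes the metric only at the iterations $k(t)$, and we do not know whether $M_{2k}-M_k\to0$.

We also do not know whether $C^4$ can be weakened to $C^3$ in Theorem 11. For $q\ge3$, Theorem 14 concerns typical problems only, and the behavior of the metric on smooth frontiers remains open.
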